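# Topological Noise Can Help Graph Neural Networks: Sharp Limits and Perfect Classification at Depth log\* n

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphs with heterophily, nodes of the same class often have different neighborhood distributions. Wang et al. (2024) model this inconsistency as topological noise in their Heterophilous Stochastic Block Models (HSBM), and find that Gaussian noise is detrimental to one graph convolution. In this paper, we determine how far this conclusion extends to other noise distributions and to arbitrary networks that aggregate over incoming edges. Firstly, for two classes, Gaussian noise raises the optimal error at every fixed depth, but every fixed discrete noise lowers it. Secondly, we prove an error lower bound over all noise distributions and construct a noise that attains it. For a bad heterophily pattern with separability gain $F<1$, this noise makes perfect classification possible exactly when the feature signal-to-noise ratio exceeds $F^2-1-\ln F^2$, with a sharp degree threshold at $(\ln n/F)^2$. Without noise, every algorithm has constant error. Finally, for any number of classes and sufficiently informative features, $\log^* n\pm O(1)$ layers are necessary and sufficient.

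## 1 Introduction

Graph Neural Networks (GNNs) can perform well under heterophily when different classes have distinguishable neighborhood distributions (Ma et al., 2022). Wang et al. (2024) make this quantitative. For neighborhood distributions $\hat{\mathbf m}_k$ and average degree $D$, they introduce the separability gains
$$F_{kt}=\sqrt{D/2}\,\|\hat{\mathbf m}_k-\hat{\mathbf m}_t\|_2 .$$
Up to an error term, they call a pattern *good* if all gains exceed 1 and *bad* if all are below 1.

Neighborhood distributions also vary within a class (Mao et al., 2023). Wang et al. describe this by adding independent noise to the distribution of each node. Their Theorem 3 says that, for one graph convolution, Gaussian noise of variance $\delta^2$ acts like dividing the degree by $1+r\delta^2$, where $r>0$. They conclude that inconsistency is detrimental, and suggest attention as a remedy. This raises a first question: *can a better architecture undo the damage?*

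HSBM also permits non-Gaussian noise. If the noise has mean zero and is independent of the labels, it changes none of the gains, so one might expect it only to obscure them. This raises two further questions: *can such noise ever help, and by how much?* If it can, *how many layers are needed to benefit from it?*

Our answers can be summarized as follows. The first three concern two symmetric classes.

1. For Gaussian noise, we compute the optimal error at every fixed depth. It increases with the variance, so no architecture that aggregates over incoming edges removes the loss.
2. For general noise, the conclusion fails: every fixed discrete noise strictly helps. We identify an optimal noise, under which the signal-to-noise ratio obeys $v_{l+1}=v_0+F^2(e^{v_l}-1)$.
3. For perfect classification, we give sharp thresholds in both feature quality and degree. Noise can take a bad pattern from a constant error rate, for every algorithm, to no errors at all.
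4. For stacking multiple layers, we extend the construction to any number of classes, and show that its depth $\log^* n+O(1)$ is optimal up to an additive constant.

## 2 Preliminaries

**Notations.** A directed graph has $n$ nodes, labels $y_i$ and features $X_i$, and $\Gamma_i$ is the set of nodes with an edge into $i$. The standard Gaussian distribution function is $\Phi$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$ and $\log^*n=\min\{j:\mathrm{tow}(j)\ge n\}$. We write w.h.p. for "with probability tending to 1".

**Local Classifiers.** The *depth-$l$ view* of $i$ consists of the features of all nodes that reach $i$ in at most $l$ steps, and the edges entering all nodes that reach $i$ in fewer than $l$ steps. A *depth-$l$ classifier* is any measurable function of this rooted graph, up to isomorphism. It may depend on $n$ and on the model parameters. This covers every fixed $l$-layer network that aggregates over $\Gamma_i$, as the convolution of Wang et al. does, including networks with attention or residual connections. We write $\mathrm{err}_l$ for the smallest error probability of such a classifier.

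Our constructions are *GNNs* in a narrower sense. They use sum aggregation and constant width, with message and update maps chosen from the model parameters.

**Contextual Stochastic Block Models.** Without topological noise, local classification has been studied by Mossel and Xu (2016), Baranwal et al. (2023) and Baranwal (2026). The last work shows that, for linearized belief propagation, the value of depth saturates geometrically below the Kesten–Stigum threshold, which is $F=1$ in our notation. The noise-free case of our Theorem 2 is a standard density evolution.

**Monophily.** Altenburger and Ugander (2018) observed that overdispersed preferences help classification, because two nodes chosen by the same node tend to be similar. That mechanism uses the edges *leaving* the node to be classified, which w.h.p. do not occur in its view at the depths we consider. Our gain comes from incoming edges alone.

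**Hidden Communities.** The closest techniques come from the recovery of one community of vanishing relative size (Deshpande and Montanari, 2015; Montanari, 2015). Hajek et al. (2018) analyze an exponential recursion with threshold $1/e$, prove a converse for local algorithms, and recover the community in $\log^*n+O(1)$ iterations. Saad and Nosratinia (2018) add side information. Our recursion is a shift of theirs. We also borrow their use of exponential moments, and the withholding step of Mossel et al. (2015) and Hajek et al. (2018). The new points are that label-independent noise produces this behavior among *balanced* classes, that the recursion is extremal over all noise distributions, and that the depth cannot be reduced.

## 3 Heterophilous Stochastic Block Models with General Noise

We use HSBM with $c\ge2$ equally likely classes and a common average degree $D$. Labels are independent. Given the labels, the features $X_i\sim\mathcal N(\mu_{y_i},\sigma^2I)$ are independent. The means are orthogonal, have equal length, and are at distance $\gamma$ from each other. The signal-to-noise ratio $s=\gamma^2/\sigma^2>0$ is fixed.

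Node $i$ has neighborhood distribution $\hat{\mathbf m}_{y_i}+\Delta_i$. Given labels and noises, each edge $j\to i$ with $j\ne i$ is present independently with probability
$$\frac{cD}{n}\,(\hat{\mathbf m}_{y_i}+\Delta_i)_{y_j}.$$

**Topological Noise.** The noise is *admissible* if the $\Delta_i$ are i.i.d., have mean zero, are independent of labels and features, and $\hat{\mathbf m}_k+\Delta_i$ is a probability vector for every $k$. Its distribution may depend on $n$.

**Polarized Noise.** Split the neighborhood distributions into a common part $\underline m_t=\min_k\hat m_{kt}$ and remainders $\mathbf r_k=\hat{\mathbf m}_k-\underline{\mathbf m}$. Each remainder has mass $\tau=1-\sum_t\underline m_t$. Draw $Z_i$ with $\mathbb P(Z_i=t)=\underline m_t/(1-\tau)$, and set
$$\Delta_i=(1-\tau)\mathbf e_{Z_i}-\underline{\mathbf m},\qquad\text{so that}\qquad \hat{\mathbf m}_{y_i}+\Delta_i=\mathbf r_{y_i}+(1-\tau)\mathbf e_{Z_i}.$$
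This noise is admissible. It sends the whole common part to one random class.

**Assumptions.** We use two assumptions throughout.

**Assumption 1.** $\hat{\mathbf m}_k=\mathbf 1/c+\mathbf u_k/\sqrt D$, for fixed distinct vectors $\mathbf u_k$ whose entries sum to zero.

**Assumption 2.** $D=\omega(\ln n)$ and $D\le e^{\sqrt{\ln n}}$.

Assumption 1 keeps the gains $F_{kt}=\|\mathbf u_k-\mathbf u_t\|_2/\sqrt2$ constant, so that both good and bad patterns occur. We write $F_{\min}$ for the smallest gain. Assumption 2 keeps views small. A classifier is *local* if its depth is $o(\ln n/\ln D)$, which includes depth $\log^*n+O(1)$.

**Binary Case.** Here the labels are $\pm1$ and $\hat m_{kt}=(1+\lambda kt)/2$, with gain $F=|\lambda|\sqrt D$. Heterophily means $\lambda<0$, and we allow both signs. The noise is $\Delta_{it}=t\xi_i/2$ for a scalar $|\xi_i|\le1-|\lambda|$. With $\theta_i=\lambda y_i+\xi_i$, the edge probability is $\frac Dn(1+\theta_iy_j)$. Polarized noise is $\xi_i=\pm(1-|\lambda|)$ with a fair random sign.

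## 4 Theoretical Results

All limits are as $n\to\infty$. The proofs are in Appendix A, and do not rely on the theorems of Wang et al.

### 4.1 Setting up the Baseline

**Theorem 1.** *Let $\Delta_i=0$. For any classes $k\ne t$, every estimator that sees the entire graph and all features satisfies*
$$\liminf \mathbb P(\hat y_1\ne y_1)\ge\frac2c\,\Phi\Big(-\frac{\sqrt{s+J}}2\Big),\qquad J=c\sum_a\big[(u_{ka}-u_{ta})^2+(u_{ak}-u_{at})^2\big].$$
*In the binary case, $J=8F^2$.*

Thus perfectly consistent neighborhoods leave a constant error, whether the pattern is good or bad.

### 4.2 Impact of Gaussian Noise

Let $q(v)=\mathbb E\tanh^2(\Lambda/2)$ for $\Lambda\sim\mathcal N(v/2,v)$.

**Theorem 2.** *In the binary case, let $\xi\sim\mathcal N(0,\delta^2)$ conditioned on $|\xi|\le1-|\lambda|$, with $D\delta^2\to\nu\in[0,\infty]$. Define*
$$g_0=s,\qquad g_{l+1}=s+\frac{4F^2q(g_l)}{1+\nu\, q(g_l)}.$$
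*For every fixed $l\ge1$, $\mathrm{err}_l\to\Phi(-\sqrt{g_l}/2)$. This limit is strictly increasing in $\nu$.*

Theorem 2 extends the conclusion of Wang et al. to the optimal classifier of every fixed depth. Each layer behaves as if the degree were divided by $1+q(g_l)D\delta^2$. For fixed $\delta>0$, no fixed-depth classifier asymptotically improves on the raw features.

### 4.3 Impact of General Noise

**Theorem 3.** *Consider the binary case, and fix $l\ge1$.*

1. *Let $U\not\equiv0$ be a fixed mean-zero variable with finitely many values in $[-1,1]$, and let $\xi=(1-|\lambda|)U$. Then $\lim\mathrm{err}_l$ exists and is strictly smaller than without noise.*
2. *Define*
$$v_0=s,\qquad v_{l+1}=s+F^2(e^{v_l}-1).\tag{1}$$
*Every admissible noise satisfies $\liminf\mathrm{err}_l\ge\Phi(-\sqrt{v_l}/2)$. Under polarized noise, $\mathrm{err}_l$ converges to this bound.*

The variance of the noise therefore does not even determine the sign of its impact. A small two-point noise improves the optimal error, while truncated Gaussian noise of the same variance makes the graph useless at every fixed depth.

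The mechanism is as follows. Only about $F\sqrt D$ neighbors of a node reflect its label. Without noise, they are hidden among class counts that fluctuate by $\sqrt D$. Under polarized noise, all other neighbors belong to one class. If the previous layer errs at rate $\eta$, the number of apparent dissenters fluctuates by only $\sqrt{\eta D}$, and the next layer errs at rate $\exp(-\Omega(F^2/\eta))$.

### 4.4 Impact on Perfect Classification

Let $\psi(F)=F^2-1-\ln F^2$ for $F<1$, and $\psi(F)=0$ for $F\ge1$.

**Theorem 4.** *Consider the binary case, and fix $\varepsilon\in(0,1)$.*

1. *Suppose $s>\psi(F)$ and $F\sqrt D\ge(1+\varepsilon)\ln n$. Under polarized noise, a GNN of depth $\log^*n+O(1)$ classifies all $n$ nodes correctly w.h.p.*
2. *Under any admissible noise, any local classifier w.h.p. misclassifies*
   - *(a) a fraction at least $F^2/4-o(1)$ of the nodes, if $s\le\psi(F)$;*
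   - *(b) a constant fraction of the nodes, if $\mathbb P(|\xi|\le1-\varepsilon)\ge\varepsilon$;*
   - *(c) at least one node, if $F\sqrt D\le(1-\varepsilon)\ln n$.*

Parts (a) and (c) show that both thresholds are sharp over all noise distributions. Part (b) shows that any successful noise must be asymptotically polarized.

Theorem 4 also gives the good/bad boundary an exact meaning. Under the best noise, arbitrarily weak features suffice precisely when $F\ge1$. For a bad pattern, the required signal-to-noise ratio grows only like $2\ln(1/F)$. Moreover, the density assumption $D=\omega(\ln^2n)$ of Wang et al. has the right order for this task.

### 4.5 Impact of Stacking Multiple Layers

**Theorem 5.** *Consider any $c\ge2$ and any pattern satisfying Assumption 1.*

1. *There is $s_*=s_*(c,F_{\min})$ with the following property. If $s\ge s_*$ and $D=\omega(\ln^2n)$, then under polarized noise a GNN of depth $\log^*n+2$ classifies all nodes correctly w.h.p. For $F_{\min}\le1$, one can take $s_*=O(\ln(c/F_{\min}))$.*
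2. *For every $s$, there is a constant $C$ such that, under any admissible noise, any classifier of depth at most $\log^*n-C$ misclassifies at least $n/(4c\ln n)$ nodes w.h.p.*

Hence no fixed depth suffices, whatever the width, although the required depth grows extremely slowly.

## 5 Numerical Illustration

Take the bad pattern $F=1/2$ with $s=1>\psi(1/2)\approx0.636$. Without noise, Theorem 1 gives every algorithm an error of at least $0.193$. With Gaussian noise of fixed variance, the error stays at $0.309$ at every fixed depth. With polarized noise, recursion (1) gives the following values.

| Depth $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $v_l$ | 1 | 1.43 | 1.79 | 2.25 | 3.13 | 6.47 | 163 |
| $\lim\mathrm{err}_l$ | 0.309 | 0.275 | 0.252 | 0.226 | 0.188 | 0.102 | $<10^{-9}$ |

These are limiting values, not measurements on finite graphs.

## 6 Conclusion and Future Work

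The impact of neighborhood inconsistency depends on its distribution. Gaussian noise is detrimental even to optimal classifiers. Polarized noise can turn a bad pattern into a perfectly classifiable one, and for two classes no other noise improves its thresholds or saves more than a constant number of layers.

There are several limitations. The lower bounds of Theorems 2–5 concern local aggregation over incoming edges, and do not apply to networks that also use reversed edges. Our networks are constructed from the model parameters rather than trained. Finally, the sharp feature threshold for $c\ge3$ remains open.

## A Theoretical Proofs

### A.1 Proof of Theorem 1

Consider a sequence of tests between $P_+$ and $P_-$, with $\Lambda=\ln(dP_+/dP_-)$. Let $V$ be a bounded positive random variable. We say that the sequence *has limit $V$* if, under $P_\pm$, $\Lambda$ converges in law to the mixture $\mathcal N(\pm V/2,V)$. The optimal error under equal priors then tends to $\mathbb E\Phi(-\sqrt V/2)$.

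By the continuity theorem for moment generating functions, a sufficient condition is
$$\mathbb E_-e^{\alpha\Lambda}\to\mathbb E\,e^{\alpha(\alpha-1)V/2}\quad\text{for all real }\alpha,\tag{2}$$
since $\mathbb E_+e^{\alpha\Lambda}=\mathbb E_-e^{(\alpha+1)\Lambda}$. A single feature vector satisfies (2) exactly, with $V=s$.

Now reveal all labels except $y_1$. We may assume that every class has $(1+o(1))n/c$ nodes. Only $X_1$ and the $2(n-1)$ independent edge indicators at node 1 have laws that depend on $y_1$.

For one such edge, let $p,p'$ be its probabilities under classes $k,t$. Both are $(1+o(1))D/n$, so Taylor's theorem gives, uniformly over edges,
$$\ln\big[p^\alpha p'^{1-\alpha}+(1-p)^\alpha(1-p')^{1-\alpha}\big]=\Big(\frac{\alpha(\alpha-1)}2+o(1)\Big)\frac{(p-p')^2}{p'}.$$
The difference $p-p'$ is $c\sqrt D(u_{ka}-u_{ta})/n$ for an edge from class $a$, and $c\sqrt D(u_{ak}-u_{at})/n$ for an edge into class $a$. Hence $\sum(p-p')^2/p'\to J$, and (2) holds with $V=s+J$. Each of the two classes has prior $1/c$, which proves the bound. ∎

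### A.2 Reduction to a Tree

In the *HSBM tree*, the root has a uniform label. A node of class $k$ draws a feature and a noise $\Delta$. It then has $\mathrm{Poisson}(D)$ children, with i.i.d. labels from $\hat{\mathbf m}_k+\Delta$. Equivalently, its numbers of children in the different classes are independent Poisson variables.

**Lemma 1.** *Let $l=o(\ln n/\ln D)$. For large $n$, the labeled depth-$l$ views of two fixed nodes can be coupled with two independent depth-$l$ trees, with failure probability at most $n^{-1/20}$. Consequently, if a local classifier has error $p$ on the tree, its error probability on the graph is $p\pm n^{-1/20}$, and its fraction of errors is $p\pm n^{-1/50}$ w.h.p.*

*Proof.* Condition on the labels. Except with probability $e^{-\Omega(n^{1/3})}$, each class has $n/c\pm n^{2/3}$ nodes. Explore both views breadth first, stopping if more than $m=n^{1/10}$ nodes have been seen.

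When a node is processed, its noise and incoming edges are still unexamined. It receives an edge from a seen node with probability at most $mcD/n$. Given its noise, its numbers of new neighbors in the classes are independent binomials with $n/c\pm2n^{2/3}$ trials. Each is within total variation $O(D^2/n+Dn^{-1/3})$ of the required Poisson law. Features can be coupled exactly.

These errors sum to at most $n^{-7/30+o(1)}$. By Markov's inequality, the trees have more than $m$ nodes with probability $O(D^l/m)=n^{-1/10+o(1)}$. This proves the coupling.

It follows that two given nodes are both misclassified with probability $p^2\pm n^{-1/20}$. The fraction of errors therefore has mean square deviation $O(n^{-1/20})$ from $p$, and Chebyshev's inequality applies. ∎

Let $P_k$ be the law of the observed depth-$l$ tree given root label $k$. Given the label and noise of a depth-$(l+1)$ root, its subtrees form a Poisson sample from $Q_k=\sum_a(\hat m_{ka}+\Delta_a)P_a$. By induction, the laws $P_k$ are mutually absolutely continuous. The likelihood ratio $L$ of class $k$ against class $t$, given the root's noise, is a product over the root feature and the subtrees. The Poisson generating function gives
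$$\mathbb E_t[L^\alpha\mid\Delta]=\exp\Big(\frac{\alpha(\alpha-1)}2s+D\int\Big[\Big(\frac{dQ_k}{dQ_t}\Big)^\alpha-1\Big]dQ_t\Big).\tag{3}$$

In the binary case, let $\Lambda_l=\ln(dP_+/dP_-)$, $T=\tanh(\Lambda_l/2)$ and $\bar P=(P_++P_-)/2$. Then $\bar{\mathbb E}T=0$, and a root with parameter $\theta$ has subtrees of law $(1+\theta T)\bar P$. Therefore
$$\Lambda_{l+1}(i)=\Lambda_0(i)+\ln\frac{\mathbb E_\xi\prod_{j\in\Gamma_i}(1+(\xi+\lambda)T_j)}{\mathbb E_\xi\prod_{j\in\Gamma_i}(1+(\xi-\lambda)T_j)}.\tag{4}$$
Under polarized noise, (4) is a GNN layer that aggregates four sums of logarithms.

### A.3 Proof of Theorem 2

By Lemma 1, we may work on the tree.

First let $\nu<\infty$. We show by induction that the depth-$l$ test has limit $g_l$. The case $l=0$ is exact. Assume it for $l$, so that $\bar{\mathbb E}T^2\to q:=q(g_l)$.

Take as reference a $\mathrm{Poisson}(D)$ sample of subtrees from $\bar P$. Given $h=\sqrt D\,\theta$, the true sample has density
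$$L(h)=\prod_j(1+hT_j/\sqrt D).$$
Under the reference, $S=D^{-1/2}\sum_jT_j$ converges in law to $\mathcal N(0,q)$, and $D^{-1}\sum_jT_j^2\to q$ in probability. Since $|T_j|\le1$,
$$\ln L(h)=hS-h^2q/2+o_P(1)$$
uniformly for bounded $h$.

Under label $\pm$, the law $\pi_\pm$ of $h$ converges to $\mathcal N(\pm\sqrt D\lambda,\nu)$. Let $L_\pm=\int L(h)\,d\pi_\pm$. The range $|h|>H$ contributes $\pi_\pm(|h|>H)$ to its mean, which is uniformly small for large $H$. Hence $(L_+,L_-)$ converges in law to the pair of densities of $\mathcal N(\pm q\sqrt D\lambda,\ q+q^2\nu)$ with respect to $\mathcal N(0,q)$, evaluated at a sample from the latter.

Both limits have mean one, so $L_\pm$ are uniformly integrable. We may therefore change measure in the limit. The test based on the subtrees has the same limit as the test between these two Gaussians, namely
$$\frac{(2qF)^2}{q+q^2\nu}=\frac{4F^2q}{1+\nu q}.$$
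The independent root feature adds $s$, which completes the induction.

Now let $\nu=\infty$. The density of $\xi$ is unimodal, with maximum $O(1+1/\delta)$. The laws of $\xi+\lambda$ and $\xi-\lambda$ are thus within total variation $O(|\lambda|+|\lambda|/\delta)=o(1)$. The subtrees depend on the label only through $\theta$, so the error tends to $\Phi(-\sqrt s/2)$.

Finally, $q(v)$ is the second moment of a posterior mean, and lowering $v$ amounts to adding independent Gaussian noise. By Jensen's inequality, $q$ is nondecreasing. Since $q(v)>0$ for $v>0$, induction shows that $g_l$ strictly decreases in $\nu$ for $l\ge1$. ∎

### A.4 Proof of Theorem 3

#### A.4.1 The Tree with Revealed Noise

For a variable $U\in[-1,1]$, define bounded continuous functions on $[-1,1]$ by
$$V_0(x)=s,\qquad V_{l+1}(x)=s+4F^2\,\mathbb E\frac{\mathsf T_l^2}{1-x^2\mathsf T_l^2}.\tag{5}$$
Here $\mathsf T_l=\tanh(G_l/2)$, and $G_l$ has the mixture law $\mathcal N(V_l(U)/2,V_l(U))$.

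**Lemma 2.** *Suppose $\xi\to U$ in law. If the noises of all nodes at depth less than $l$ are revealed, the depth-$l$ test satisfies (2) with $V=V_l(U)$.*

*Proof.* The case $l=0$ is exact. Assume the claim for $l$, and let $\Lambda_l,T,\bar P$ refer to the revealed tree. Then $\bar{\mathbb E}e^{b|\Lambda_l|}$ is bounded in $n$ for every fixed $b$.

Given root noise $x$, the likelihood ratio of one subtree is $1+R$, where
$$R=\frac{2\lambda T}{1+(x-\lambda)T}.$$
Since $|x\pm\lambda|\le1$, we have $|R|\le2|\lambda|e^{|\Lambda_l|}$ and $e^{-|\Lambda_l|}\le1+R\le e^{|\Lambda_l|}$. Taylor's theorem gives
$$\Big|(1+R)^\alpha-1-\alpha R-\tfrac{\alpha(\alpha-1)}2R^2\Big|\le C_\alpha|\lambda|^3e^{(3+|\alpha-3|)|\Lambda_l|}.$$
Also $\int R\,dQ_-=0$ and $D|\lambda|^3\to0$. Uniformly in $x$, the exponent in (3) is therefore
$$\frac{\alpha(\alpha-1)}2\big[s+4F^2H_n(x-\lambda)\big]+o(1),\qquad H_n(\theta)=\bar{\mathbb E}\frac{T^2}{1+\theta T}.$$

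The functions $H_n$ are uniformly Lipschitz on $[-1,1]$, because $|H_n'|\le\bar{\mathbb E}e^{2|\Lambda_l|}$. They converge pointwise by the induction hypothesis and uniform integrability, and hence uniformly. Under $\bar P$, the limit of $T$ is $\mathsf T_l$ with an independent fair sign, so
$$H_n(\theta)\to\mathbb E\frac{\mathsf T_l^2}{1-\theta^2\mathsf T_l^2}.$$
Averaging (3) over $x=\xi$ proves the claim for $l+1$. ∎

#### A.4.2 Proof of Part One

For a node $i$, consider $D^{-1}\sum_{j\in\Gamma_i}\operatorname{sgn}\Lambda_0(j)$. Given $\theta_i$, this is a scaled difference of two Poisson variables, with mean $(1-2\Phi(-\sqrt s/2))\theta_i$. The values of $U$ are separated by a constant, and $\lambda\to0$. By Chernoff's bound, the statistic identifies $\xi_i$ except with probability $e^{-\Omega(D)}$.

The expected number of nodes at depth less than $l$ is $O(D^{l-1})$, so all their noises are recovered w.h.p. Revealing them thus changes the optimal error by $o(1)$. By Lemma 2, the optimal error on the tree tends to
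$$\mathbb E\,\Phi\big(-\sqrt{V_l(U)}/2\big),\tag{6}$$
and by Lemma 1 so does $\mathrm{err}_l$.

By (5), $V_{l+1}(x)\ge s+4F^2\,\mathbb Eq(V_l(U))$, strictly if $x\ne0$. Let $g_l$ be the sequence of Theorem 2 with $\nu=0$. Monotonicity of $q$ and induction give $V_l(x)\ge g_l$, strictly if $l\ge1$ and $x\ne0$. Hence (6) is below the noise-free error. ∎

#### A.4.3 Proof of Part Two

We have $\mathsf T_l^2/(1-\mathsf T_l^2)=(e^{G_l}+e^{-G_l}-2)/4$. Moreover, $\mathbb Ee^{G_l}=\mathbb Ee^{V_l(U)}$ and $\mathbb Ee^{-G_l}=1$. Therefore
$$V_{l+1}(x)\le V_{l+1}(\pm1)=s+F^2\big(\mathbb Ee^{V_l(U)}-1\big).$$
By induction $V_l(U)\le v_l$, with equality when $|U|=1$ almost surely.

Every subsequence of admissible noise laws has a weakly convergent further subsequence, and revealing the noise cannot increase the optimal error. Lemmas 1 and 2 thus give the lower bound. For polarized noise, (6) gives equality. ∎

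### A.5 Lower Bounds in Theorems 4 and 5

#### A.5.1 A Bound at Every Depth

Let $\kappa=\max_{k,t,z}\big(\sum_{a\ne z}|u_{ka}-u_{ta}|\big)^2$, and define
$$w_0=s,\qquad w_{l+1}=s+\kappa(e^{w_l}-1).$$
In the binary case, $\kappa=F^2$ and $w_l=v_l$.

**Lemma 3.** *For every admissible noise and every $l$, each depth-$l$ classifier on the tree has error at least $e^{-w_l}/(2c)$.*

*Proof.* We identify laws with their densities and prove by induction that $\int P_k^2/P_t\le e^{w_l}$ for all $k,t$. This is exact for $l=0$ and $k\neq t$.

Let $\mathbf d=\hat{\mathbf m}_k-\hat{\mathbf m}_t$. Its entries sum to zero, so $Q_k-Q_t=\sum_{a\ne z}d_a(P_a-P_z)$ for every $z$. Since $Q_t$ is a mixture of the $P_z$, convexity of $1/x$ and Minkowski's inequality give
$$D\int\frac{(Q_k-Q_t)^2}{Q_t}\le D\max_z\int\frac{(Q_k-Q_t)^2}{P_z}\le\kappa(e^{w_l}-1).$$
By (3) with $\alpha=2$, the bound $e^{w_{l+1}}$ holds when the root's noise is revealed. By Jensen's inequality, it also holds when the noise is hidden.

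Finally, the Cauchy–Schwarz and Jensen inequalities give
$$\int\min(P_k,P_t)\ge\frac12\Big(\int\sqrt{P_kP_t}\Big)^2\ge\frac12\Big(\int P_k^2/P_t\Big)^{-1}.\tag{7}$$
The error is at least $1/c$ times the left side. ∎

#### A.5.2 Proof of Theorem 4(2a) and 4(2b)

The map $f(v)=s+F^2(e^v-1)$ is increasing, and $v_0=f(0)>0$. Thus $v_l$ increases to the least nonnegative fixed point of $f$, or to infinity if there is none.

For $F\ge1$, we have $f(v)-v\ge s>0$. For $F<1$, the minimum of $f(v)-v$ is $s-\psi(F)$, attained at $v=\ln(1/F^2)$. Hence
$$s>\psi(F)\ \Rightarrow\ v_l\to\infty,\qquad s\le\psi(F)\ \Rightarrow\ v_l\le\ln(1/F^2)\text{ for all }l.\tag{8}$$
Part (a) follows from (8) and Lemmas 1 and 3.

For part (b), reveal the root's noise $x$ and the labels of its children. The rest of the tree then carries no further information. As in (3), the second moment of the likelihood ratio is
$$\exp\Big(s+\frac{4F^2}{1-(x-\lambda)^2}\Big).$$
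This is bounded for $|x|\le1-\varepsilon$ and large $n$. Now apply (7) and Lemma 1. ∎

#### A.5.3 Proof of Theorem 4(2c)

Fix a set $I$ of $\lfloor n^{1-\varepsilon/2}\rfloor$ nodes. Let $\mathcal G'$ be the graph with all edges leaving $I$ deleted. Condition on all noises, and on the labels, features and edges outside $I$. W.h.p. each class has $(1+o(1))n/2$ nodes outside $I$. The triples $(y_i,X_i,\Gamma_i\setminus I)$, for $i\in I$, are then independent, and each determines the view of $i$ in $\mathcal G'$.

Under $y_i=\pm$, the edge from $j\notin I$ has probability $b_j+a_j^\pm$, where
$$b_j=\tfrac Dn(1-|\lambda|+\xi_iy_j)\ge0,\qquad a_j^\pm=\tfrac Dn(|\lambda|\pm\lambda y_j)\ge0 .$$
Under either label, the law of $\Gamma_i\setminus I$ therefore dominates $\pi$ times the product law with parameters $b_j$, where
$$\pi=\min_\pm\prod_j\Big(1-\frac{a_j^\pm}{1-b_j}\Big)=e^{-(1+o(1))F\sqrt D}\ge n^{-1+\varepsilon-o(1)}.$$
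On this common part only $X_i$ is informative. Hence each $i\in I$ is misclassified in $\mathcal G'$ with probability at least $\pi\Phi(-\sqrt s/2)$, independently. Since $|I|\pi\to\infty$, w.h.p. there is a first misclassified node $i^*\in I$.

W.h.p. all in-degrees are at most $3D$, so the view of $i^*$ in $\mathcal G'$ has $n^{o(1)}$ nodes. Given $\mathcal G'$ and all labels and noises, a deleted edge enters such a view with probability at most $n^{o(1)}|I|\cdot2D/n=o(1)$. Otherwise $i^*$ has the same view in the original graph, and is misclassified there too. ∎

#### A.5.4 Proof of Theorem 5(2)

Choose $B>0$ with $e^B\ge s+B+\kappa$. Then
$$w_{l+1}+B\le(s+B+\kappa)e^{w_l}\le e^{w_l+B}.$$
Choose $j$ with $\mathrm{tow}(j)\ge s+B$, so that $w_l\le\mathrm{tow}(l+j)$. For $l\le\log^*n-j-3$, this gives $w_l<\ln\ln n$. By Lemma 3, the error on the tree is at least $1/(2c\ln n)$, and Lemma 1 completes the proof. ∎

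### A.6 Constructions in Theorems 4 and 5

The noise is polarized throughout this subsection. Note that $\tau=\Theta(D^{-1/2})$.

#### A.6.1 Error Reduction on the Tree

**Lemma 4.** *There is $\eta_*=\eta_*(c,F_{\min})>0$ such that the following holds for large $D$. If a GNN on the tree errs with probability at most $\eta_*$ in each class, then at most $\log^*D+1$ further layers reduce this probability to at most $D^{-5}$.*

*Proof.* Put $\beta=F_{\min}^2/(64c^2)$. We first show that one layer turns a classwise error bound $\eta\le1/(4c)$ into the bound
$$c^2\exp\big(-\beta/\max(\eta,\tau)\big).\tag{9}$$

Let $C_{at}$ be the probability that a node of class $a$ is assigned class $t$. Let $N_t$ count the children of the root that are assigned class $t$. Given $(y,Z)=(k,z)$ at the root, these counts are independent Poisson variables with means
$$D\Big[(1-\tau)C_{zt}+\sum_ar_{ka}C_{at}\Big].$$
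The new layer estimates $(k,z)$ from the counts by maximum likelihood. Its error is at most the sum of the affinities $\int\sqrt{PP'}$ between the true hypothesis and the fewer than $c^2$ others. Each affinity is at most that of any single count. For Poisson means $m,m'$, this is
$$e^{-(\sqrt m-\sqrt{m'})^2/2}\le\exp\Big(-\frac{(m-m')^2}{8\max(m,m')}\Big).$$

*Alternatives $(k',z')$ with $z'\ne z$.* For large $D$, the count $N_z$ has mean in $[3D/4,D]$ under the truth, and at most $D/4$ under the alternative. The affinity is at most $e^{-D/32}\le e^{-\beta/\tau}$.

*Alternatives $(k',z)$.* Let $\mathbf d=\mathbf r_k-\mathbf r_{k'}=\hat{\mathbf m}_k-\hat{\mathbf m}_{k'}$. Its entries sum to zero. Hence some $t\ne z$ has $|d_t|\ge\|\mathbf d\|_1/(2c)$, and
$$D\|\mathbf d\|_1^2\ge2D\|\mathbf d\|_2^2\ge4F_{\min}^2.$$
The two means of $N_t$ differ by at least $D(|d_t|-\eta\|\mathbf d\|_1)\ge D\|\mathbf d\|_1/(4c)$. Both are at most $2D\max(\eta,\tau)$. The affinity is thus at most $e^{-\beta/\max(\eta,\tau)}$, which proves (9).

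To iterate, set
$$x_0=\max\{1,\ 2c\beta,\ \ln(2c^2/\beta)\},\qquad x_{j+1}=e^{x_j},\qquad\eta_j=\frac\beta{2x_j},\qquad\eta_*=\eta_0 .$$
While $\eta_j\ge\tau$, (9) turns the bound $\eta_j$ into $c^2e^{-2x_j}\le\eta_{j+1}$. Since $x_j\ge\mathrm{tow}(j)$, we reach $\eta_j<\tau$ for some $j\le\log^*D$. One more layer gives $c^2e^{-\beta/\tau}\le D^{-5}$. ∎

#### A.6.2 Proof of Theorems 4(1) and 5(1)

**Withholding.** The variable $\langle X_i,\sum_k\mu_k\rangle$ is Gaussian. It is independent of $y_i$ and the projections $\langle X_i,\mu_k-\mu_t\rangle$ jointly, and the tree classifiers below use only these projections. Its quantiles therefore give each node an independent uniform color in $\{1,\dots,K\}$.

The network has $K$ channels, and channel $b$ ignores messages from nodes of color $b$. On the tree, this replaces $D$ by $D'=(1-1/K)D$ and multiplies all gains by $\sqrt{1-1/K}$. We reach the error required by Lemma 4 as follows.

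- For Theorem 4, take a constant $K$ so large that $s>\psi(F\sqrt{1-1/K})$. By (6) and (8), a constant number of layers (4) suffices.
- For Theorem 5, take $K=2$ and $s_*=8\ln\big(c/\eta_*(c,F_{\min}/\sqrt2)\big)$. The nearest-mean rule errs with probability at most $ce^{-s/8}$, so depth zero suffices. This $s_*$ has the stated order.

Now append the layers of Lemma 4. By Lemma 1 and Markov's inequality, w.h.p. each channel misclassifies at most $nD^{-4}$ nodes of the graph. Also, w.h.p. each class contains $(1+o(1))n/(cK)$ nodes of each color.

**The Last Layer.** A node $i$ of color $b$ computes the numbers $N_t$ of its neighbors that have color other than $b$ and are assigned class $t$ in channel $b$.

Condition on all labels, features and noises, and on the edges between nodes of color other than $b$. This fixes the assignments being counted, and leaves the edges into $i$ independent. By the preceding paragraph, we may assume that the counts of classes and colors are as stated, and that at most $nD^{-4}$ of these assignments are wrong.

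Let $N_t^*$ be the corresponding counts of true labels. They are binomial, with means
$$(1+o(1))\,D'\big[(1-\tau)\mathbb 1\{t=Z_i\}+r_{y_it}\big].$$
The number $W$ of wrongly assigned neighbors is a sum of independent indicators with mean at most $cD^{-3}$. Both theorems assume $\sqrt D=\Omega(\ln n)$, so for fixed $\zeta>0$,
$$\mathbb P(W\ge\zeta\sqrt D)\le(cD^{-3})^{\zeta\sqrt D}=n^{-\omega(1)}.$$
Combining this with Chernoff's bound, except with probability $n^{-\omega(1)}$ we have $|N_t-N_t^*|<\zeta\sqrt D$ for all $t$, and the largest $N_t$ identifies $Z_i$.

**Theorem 5.** By Chernoff's bound, the vector $(2N_t/\sqrt D)_{t\ne Z_i}$ is within $O(\zeta)$ of the fixed vector $(\sqrt D\,r_{y_it})_{t\ne Z_i}$, except with probability $e^{-\Omega(\sqrt D)}=n^{-\omega(1)}$. These fixed vectors differ between classes, because $\mathbf u_k-\mathbf u_{k'}$ has at least two nonzero entries. For small $\zeta$, the nearest one identifies $y_i$. A union bound over the nodes finishes the proof. The depth is at most $\log^*n+2$.

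**Theorem 4.** If $\operatorname{sgn}(\lambda)y_i=Z_i$, then $N^*_{-Z_i}=0$. Otherwise $N^*_{-Z_i}$ has mean $m=(1+o(1))(1-1/K)F\sqrt D$. Decide for the second case exactly when $N_{-Z_i}\ge\zeta\sqrt D$.

Outside the exceptional event above, an error requires the second case and $N^*_{-Z_i}\le2\zeta\sqrt D$. For $K$ large and $\zeta$ small in terms of $\varepsilon$ and $F$, Chernoff's bound limits this probability to
$$e^{-m}\Big(\frac{em}{2\zeta\sqrt D}\Big)^{2\zeta\sqrt D}\le\exp\Big(-\frac{F\sqrt D}{1+\varepsilon/2}\Big)=o(1/n).$$
A union bound over the nodes finishes the proof. ∎
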